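# ON THE ESTIMABILITY AND IDENTIFIABILITY OF SUPERSATURATED DESIGNS FROM PALEY MATRICES OVER PRIME FIELDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chen and Lin (1995) asked how many active factors a supersaturated design can be guaranteed to handle. For the half fractions of Hadamard matrices introduced by Lin (1993), with $n$ runs and $2n-2$ factors, their correlation bound certifies at most $1+\sqrt{2n-3}$. We obtain guarantees proportional to $n$ for designs built from Paley matrices over a prime field. When $2n-1$ is a prime congruent to 3 modulo 4, moving $n-1$ specified entries of Lin's Paley design to the centre level makes every set of $n-1$ factors estimable. No design with $n$ runs can do better. The construction extends to $r(n-1)+1$ factors with $r+1$ suitably chosen levels, whenever that number of factors is prime. With two levels only, any $n>N/2$ runs of a prime-field Paley Hadamard matrix of order $N$ make every set of $n-N/2$ factors estimable. From exact rational responses, the centre-level design identifies any $\lfloor (n-1)/2\rfloor$ effects in polynomial time, which is again the maximum. The two-level fractions also tolerate outliers, and they tolerate normal errors when the effects lie on a known grid that is coarse relative to the noise. The unmodified half fraction is a boundary case that we do not settle.

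Key words: Conference matrix; Estimability; Full spark; Reed–Solomon code; Resolution rank; Uncertainty principle.

## 1 Introduction

A screening experiment often has more candidate factors than runs, and it is carried out in the belief that most of them are inert. Since the active factors are unknown when the design is chosen, the design should allow every sufficiently small set of factors to be estimated. It should also allow the active set to be found from the responses.

Booth and Cox (1962) compared such designs by the squared inner products of their columns, and Lin (1993) constructed efficient ones from half of a Hadamard matrix. Chen and Lin (1995) proved that any $p$ columns are independent if the maximum absolute correlation $\rho$ is below $1/(p-1)$. The largest $p$ for which any $p$ columns are independent was later called the resolution rank (Deng, Lin and Wang, 1999). It is one less than the spark of Donoho and Elad (2003). Once the number of factors exceeds the number of runs $n$ by a fixed proportion, $\rho$ is at least of order $n^{-1/2}$. The correlation bound then certifies only $O(\sqrt n)$ factors.

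Random designs do better. Ferber, Sah, Sawhney and Zhu (2022) determined the threshold at which any $(1-\delta)n$ columns of a random two-level matrix are independent. Fukshansky, Needell and Sudakov (2019) proved that there are matrices with entries $0,\pm1$ and about $1.29n$ columns, any $n$ of which are independent. These arguments certify no particular design and give no efficient way to find the active set. Explicit matrices with any $n$ columns independent are also known, but the number of levels grows with $n$. Examples are Vandermonde matrices reduced modulo a prime (Konyagin and Sudakov, 2020) and Fourier frames of prime order (Alexeev, Cahill and Mixon, 2012; Bandeira, Fickus, Mixon and Wong, 2013). Parity check matrices of good binary codes have two levels and resolution rank proportional to $n$, but their guarantee is well short of $n$ and their rows need not be orthogonal.

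We shall show that Lin's design, taken from a Paley matrix over a prime field, becomes fully estimable after a change of at most one entry in each run. It is part of an explicit $n\times 2n$ matrix with entries $0,\pm1$ and orthogonal rows, any $n$ of whose columns are independent. For strictly two-level designs, we prove that these Paley Hadamard matrices satisfy the strongest additive uncertainty inequality that a real Hadamard matrix can satisfy. Each run beyond one half of the matrix then adds one factor to the guarantee, whichever runs are chosen. Finally, we give polynomial-time procedures that identify the active factors from exact rational data, and, for the two-level fractions, from noisy data when the effects lie on a known grid.

Our starting point is the second theorem of Chen and Lin, which improves the correlation bound in a boundary case by a parity argument. We replace the modulus 2 by the prime from which the design is built. The tools are classical. The reduction of Paley matrices in their own characteristic is familiar from work on their ranks (Brouwer and van Eijl, 1992), and over a prime field it yields a code of Reed and Solomon (1960). Reduction modulo a prime also underlies Chebotarëv's theorem and the uncertainty inequality of Tao (2005). As far as we know, the consequences for real designs given here are new.

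## 2 Estimability and Arithmetic Structure

Let $\mathbf X$ be an $n\times k$ design matrix. The model is

$$Y=\mu\mathbf 1+\mathbf X\beta+\epsilon ,$$

and $\mathbf M=[\mathbf 1,\mathbf X]$ is the model matrix. A set $S$ of factors is *estimable* if $[\mathbf 1,\mathbf X_S]$ has full column rank. This requires $|S|\le n-1$. We say that $\mathbf M$ has *full spark* if it has at least $n$ columns and any $n$ of them are linearly independent. Every set of $n-1$ factors is then estimable. The number of nonzero entries of a vector $z$ is written $\|z\|_0$.

Throughout, $q$ is an odd prime, $N=q+1$, $h=(q-1)/2$ and $\Omega=\mathbb F_q\cup\{\infty\}$. Put $v_x=(x,1)$ for $x\in\mathbb F_q$ and $v_\infty=(-1,0)$, and let $[x,y]$ be the determinant with rows $v_x$ and $v_y$. Thus, for $x,y\in\mathbb F_q$,

$$[x,y]=x-y,\qquad [x,\infty]=1,\qquad [\infty,y]=-1,\qquad [\infty,\infty]=0 .$$

Let $\chi$ be the Legendre symbol, with $\chi(0)=0$. The conference matrix of Paley (1933) is

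$$\mathbf C=\big(\chi([x,y])\big)_{x,y\in\Omega}.$$

It has zeros on the diagonal and $\pm1$ elsewhere, and $\mathbf C\mathbf C'=\mathbf C'\mathbf C=q\mathbf I$. If $q\equiv3\pmod 4$, then $\mathbf C'=-\mathbf C$, and $\mathbf H=\mathbf C+\mathbf I$ is a Hadamard matrix whose column $\infty$ is $\mathbf 1$.

LEMMA 1 *Let $1\le m\le q-1$. Every $(m+1)\times(m+1)$ submatrix of $\mathbf K=([x,y]^m)_{x,y\in\Omega}$ is nonsingular over $\mathbb F_q$.*

Proof: Let $z\in\mathbb F_q^\Omega$ satisfy $1\le\|z\|_0\le m+1$. It suffices to show that $\mathbf Kz$ has at most $m$ zero entries. Write $v_y=(a_y,b_y)$ and consider the binary form

$$F(U,V)=\sum_y z_y(Ub_y-Va_y)^m .$$

Then $(\mathbf Kz)_x=F(v_x)$, and the coefficient of $U^{m-j}V^j$ in $F$ is

$$(-1)^j\binom mj\sum_y z_y\,a_y^{\,j}b_y^{\,m-j}.\tag{1}$$

Since $q$ is prime and $m<q$, none of these binomial coefficients vanishes in $\mathbb F_q$.

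Suppose that $F$ is the zero form. By (1), $\sum_y z_yP(v_y)=0$ for every binary form $P$ of degree $m$. Fix $y_0$ with $z_{y_0}\ne0$. The vectors $v_y$ are pairwise nonproportional, and the support of $z$ has at most $m$ other points. Hence some product $P$ of $m$ linear forms vanishes at all those points but not at $v_{y_0}$. This gives $z_{y_0}=0$, a contradiction.

So $F$ is a nonzero form of degree $m$, and it vanishes at no more than $m$ of the $v_x$. Q.E.D.

By Euler's criterion, $\chi(u)\equiv u^h\pmod q$. The case $m=h$ of Lemma 1 is therefore a statement about $\mathbf C$.

THEOREM 1 *Let $q=2n-1$ be an odd prime. Every $n\times n$ submatrix of $\mathbf C$ is nonsingular over the reals. In particular, for any $A\subset\mathbb F_q$ with $|A|=n$, the design*

$$\mathbf X=\big(\chi(x-y)\big)_{x\in A,\;y\in\mathbb F_q}$$

*has $n$ runs, $2n-1$ factors and one zero in each run. Its model matrix has orthogonal rows and full spark.*

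Proof: Here $n=h+1$. By Lemma 1, the determinant of each $n\times n$ submatrix of $\mathbf C$ is an integer not divisible by $q$, so it is nonzero. The model matrix consists of the rows of $\mathbf C$ indexed by $A$, with column $\infty$ as the intercept. Q.E.D.

Now let $q\equiv3\pmod4$ and apply the construction of Lin (1993) to $\mathbf H$, with column $0$ as the branching column. It keeps the $n=N/2$ runs in

$$A_0=\{0\}\cup\{x:\chi(x)=1\}$$

and the $2n-2$ factors $y\in\mathbb F_q\setminus\{0\}$.

COROLLARY 1 *Let $q=2n-1$ be a prime congruent to 3 modulo 4. In Lin's half fraction of $\mathbf H$, replace by $0$ the $n-1$ entries in positions $(x,x)$ with $\chi(x)=1$. Then every set of $n-1$ factors is estimable. The cosine between any two factor columns is at most $2/(\sqrt q-1)$ in absolute value.*

Proof: The modified design is that of Theorem 1 with $A=A_0$ and column $0$ removed. For distinct nonzero $y$ and $y'$, the inner product of the two columns is

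$$\tfrac12\Big\{\chi(yy')+\sum_{x\in\mathbb F_q}\chi\big((x-y)(x-y')\big)+\sum_{x\in\mathbb F_q}\chi\big(x(x-y)(x-y')\big)\Big\}.$$

The first sum equals $-1$. The second has absolute value at most $2\sqrt q$, by Hasse's bound for a cubic with distinct roots. So the inner product is at most $\sqrt q+1$ in absolute value, while each column has squared length at least $(q-1)/2$. Q.E.D.

For example, $q=11$ gives the following design for ten factors in six runs:

$$\begin{bmatrix}
-&+&-&-&-&+&+&+&-&+\\
0&-&+&-&-&-&+&+&+&-\\
-&+&0&-&+&-&-&-&+&+\\
+&-&+&0&-&+&-&-&-&+\\
+&+&-&+&0&-&+&-&-&-\\
-&-&-&+&+&+&-&+&0&-
\end{bmatrix}.$$

Any five factors are estimable. Replacing each $0$ by $+$ returns Lin's design.

Some change to Lin's design is needed to reach $n-1$ when $n\ge4$. Any two of its runs have opposite signs in $n$ columns. These columns are also orthogonal to $\mathbf 1$, so they span at most $n-2$ dimensions.

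For $2n-2$ balanced columns, the bound of Welch (1974) gives $\rho^2\ge1/(2n-3)$. The theorems of Chen and Lin can therefore certify at most $1+\sqrt{2n-3}$ factors. Table 1 compares this number with Corollary 1.

Table 1 about here

More factors can be studied if more levels are allowed. The factors are still quantitative, with one coefficient each.

THEOREM 2 *Let $r,n\ge2$, let $q=r(n-1)+1$ be prime, and let $A\subset\mathbb F_q$ have $n$ elements. Assign a real level $t_\omega$ to each of the $r+1$ values $\omega$ taken by $u^{n-1}$ on $\mathbb F_q$. In run $x\in A$, set factor $y\in\mathbb F_q$ at the level assigned to $(x-y)^{n-1}$, so that $t_0$ occurs once in each run.*

*The model matrix has full spark for all choices of levels outside the zero set of a nonzero polynomial. In particular, it has full spark whenever each $t_\omega$ is a rational number, with denominator prime to $q$, that is congruent to $\omega$ modulo $q$.*

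Proof: For the stated rational levels, the model matrix reduces modulo $q$ to the rows of $\mathbf K$ indexed by $A$, with $m=n-1$. By Lemma 1, all its $n\times n$ minors are nonzero. The product of these minors is a polynomial in the levels, and we have just found a point at which it does not vanish. Q.E.D.

Such rational levels can be placed arbitrarily near any prescribed ones. Take a large denominator congruent to $1$ modulo $q$ and numerators congruent to $\omega$.

The next result shows that the number of factors in Theorems 1 and 2 cannot be materially increased, as long as the extra level occurs at most once per run.

THEOREM 3 *(i) Suppose that $n\ge2$, that $\mathbf X$ has entries $0,\pm1$ with at most one zero in each run, and that $\mathbf M$ has full spark. Then $k\le2n-1$, and equality forces the rows of $\mathbf M$ to be orthogonal.*

*(ii) Suppose that $r\ge2$, that $n\ge2r$, and that all entries of $\mathbf X$, except at most one in each run, belong to a set of $r$ levels. If every set of $n-1$ factors is estimable, then $k\le r(n-1)+2r^2$.*

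Proof: (i) Fix two rows of $\mathbf M$. The columns in which they are equal lie in a hyperplane, so there are at most $n-1$ of them. The same holds for the columns in which they are opposite. Every other column has a zero in one of the two rows, so there are at most two of those. Thus $k+1\le2n$. If equality holds, the three classes are disjoint and have sizes $n-1$, $n-1$ and $2$, which makes the two rows orthogonal.

(ii) Two runs cannot agree on $n-1$ factors, since the corresponding square model matrix would have two equal rows. Summed over all factors, the number of agreeing pairs of runs is therefore at most $n(n-1)(n-2)/2$.

Suppose that factor $j$ has $e_j$ exceptional entries. By convexity, it has at least

$$\frac12\left\{\frac{(n-e_j)^2}{r}-(n-e_j)\right\}\ \ge\ \frac{n(n-r-2e_j)}{2r}$$

agreeing pairs. Since $\sum_je_j\le n$, we obtain $k(n-r)\le r(n-1)(n-2)+2n$. Using $n-r\ge n/2$,

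$$k\le r(n-1)+\frac{r(r-2)(n-1)+2n}{n-r}\le r(n-1)+2r^2 .$$

Q.E.D.

Part (i) lends exact support to criteria of the $E(s^2)$ type. At the largest possible number of factors, full spark forces the row orthogonality that such criteria reward.

We now turn to designs with two levels only.

LEMMA 2 *Let $T\subset\Omega$ with $|T|\le N/2$. If $z$ is real, and both $z$ and $\mathbf Cz$ vanish outside $T$, then $z=0$.*

Proof: Enlarge $T$ to have exactly $N/2$ elements. By Theorem 1, the submatrix of $\mathbf C$ with rows $\Omega\setminus T$ and columns $T$ is nonsingular. It annihilates the restriction of $z$ to $T$. Q.E.D.

THEOREM 4 *Let $q\equiv3\pmod4$ be prime, and let $\mathbf H$ be the Paley Hadamard matrix of order $N=q+1$.*

*(i) Every nonzero real vector $z$ satisfies*

$$\|z\|_0+\|\mathbf Hz\|_0\ \ge\ N/2+2.\tag{2}$$

*No real Hadamard matrix of order $N$ satisfies (2) with a larger right side.*

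*(ii) Take any $n\ge N/2$ rows of $\mathbf H$ as the model matrix of a two-level design for $N-1$ factors. Then any $n-N/2+1$ columns are linearly independent. In particular, every set of $n-N/2$ factors is estimable.*

Proof: (i) Let $T$ be the union of the supports of $z$ and $\mathbf Hz$. Since $\mathbf Cz=\mathbf Hz-z$ vanishes outside $T$, Lemma 2 gives $|T|\ge N/2+1$. Because $\mathbf C$ is skew, $z'\mathbf Hz=z'z>0$, so the two supports have a common point. This proves (2).

For any real Hadamard matrix, the sum of two columns has exactly $N/2$ nonzero entries. The corresponding $z$ gives equality.

(ii) A nonzero vector $z$ annihilated by the chosen rows has $\|\mathbf Hz\|_0\le N-n$. By (2), $\|z\|_0\ge n-N/2+2$. Q.E.D.

For an arbitrary Hadamard matrix, the bound corresponding to (2) is $2\sqrt N$ (Elad and Bruckstein, 2002). The difference is large. Delete from a Sylvester matrix the rows indexed by a subspace of size $N/4$. On the remaining $3N/4$ runs, the intercept and three factor columns sum to zero. By contrast, any $3N/4$ runs of $\mathbf H$ make every set of $N/4$ factors estimable.

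The designs in part (ii) have orthogonal rows, so they are optimal under the $UE(s^2)$ criterion of Jones and Majumdar (2014). They include Lin's design with follow-up runs: any $p$ runs from the discarded half make every set of $p$ factors estimable. The bound in (ii) is exact at $n=N-2$. There the sum of the two unused rows gives a relation among the intercept and $N/2-1$ factors.

Theorem 4 gives no guarantee when exactly half of the rows are used. A different two-level design reaches that ratio of runs to factors, with correlations below any preassigned constant.

THEOREM 5 *Let $q$ be an odd prime, let $g=4^j$ with $j\ge1$, and put $n=gN$. There is an explicit two-level design with $n$ runs and $2n-1$ factors whose model matrix has orthogonal rows and column cosines at most $\max(g^{-1/2},2/N)$ in absolute value. Every set of $n/(2g)-1$ factors is estimable.*

Proof: Let $\mathbf G=((-1)^{u\cdot v})$, with $u,v\in\mathbb F_2^{2j+1}$, be the Sylvester matrix of order $2g$. Put

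$$f(u)=u_1u_2+\cdots+u_{2j-1}u_{2j}+u_{2j+1}.$$

Let $\mathbf G_0$ and $\mathbf G_1$ consist of the rows with $f=0$ and $f=1$. Each has $g$ rows. The inner product of two distinct columns of $\mathbf G_0$ has the form $\frac12\sum_u(-1)^{f(u)+a\cdot u}$. The sum is a product of $j$ factors equal to $\pm2$ and one factor equal to $0$ or $2$. The inner product is therefore at most $\sqrt g$ in absolute value.

Define

$$\mathbf M=\mathbf C\otimes\mathbf G_0+\mathbf I\otimes\mathbf G_1 .$$

Its entries are $\pm1$, and $\mathbf M\mathbf M'=2n\mathbf I$ because $\mathbf G_0\mathbf G_1'=0$. The diagonal blocks of $\mathbf M'\mathbf M$ are

$$q\mathbf G_0'\mathbf G_0+\mathbf G_1'\mathbf G_1=2g\mathbf I+(q-1)\mathbf G_0'\mathbf G_0 .$$

The other blocks have the form $\pm\mathbf G_0'\mathbf G_1\pm\mathbf G_1'\mathbf G_0$, with entries at most $2g$ in absolute value. Dividing by $n=gN$ gives the bound on the cosines.

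Suppose that $\mathbf Mz=0$ and $\|z\|_0\le N/2$. Split $z$ into blocks $z_y\in\mathbb R^{2g}$, and let $T=\{y:z_y\ne0\}$. For a fixed row $i$ of $\mathbf G_0$, put $a_y=(\mathbf G_0z_y)_i$. Then $(\mathbf Ca)_x=-(\mathbf G_1z_x)_i$, so both $a$ and $\mathbf Ca$ vanish outside $T$. Lemma 2 gives $a=0$. As this holds for every $i$, we have $\mathbf G_0z_y=\mathbf G_1z_y=0$ for every $y$, and hence $z=0$.

Finally, change the signs of rows so that one column becomes $\mathbf 1$. This preserves all the properties proved. Q.E.D.

For example, $g=16$ and $q\ge7$ give $\rho\le1/4$. From that value of $\rho$ the theorems of Chen and Lin certify five factors, whatever the run size. Theorem 5 certifies $n/32-1$.

## 3 Identifiability

If every $2p$ factors are estimable, exact responses determine an effect vector with at most $p$ nonzero entries. Searching through all sets of $p$ factors takes exponential time when $p$ is proportional to $n$. The arithmetic structure of the designs avoids this search.

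We use one standard result, the decoding of Reed–Solomon codes (see Roth, 2006). *Let a vector be indexed by $l\ge h+1$ distinct points of $\mathbb F_q$. If it differs in at most $(l-h-1)/2$ places from the values of a polynomial of degree at most $h$, then that polynomial is unique and can be found in time polynomial in $q$.*

Two lemmas are needed. The first is the usual syndrome form of this result.

LEMMA 3 *Let $\beta=(\beta_y)_{y\in\mathbb F_q}$ have entries in $\mathbb F_q$, with $\|\beta\|_0\le h/2$. Suppose that the polynomial $F_\beta(x)=\sum_y\beta_y(x-y)^h$ is known up to an additive constant. Then $\beta$ can be found in time polynomial in $q$.*

Proof: By (1), the nonconstant coefficients of $F_\beta$ determine the sums $\sum_y\beta_yy^j$ for $0\le j<h$, where $0^0=1$. Find any vector $\gamma$ with the same $h$ sums.

The vectors for which these sums vanish form a space of dimension $q-h=h+1$. This space contains the values of every polynomial of degree at most $h$, because $\sum_yy^i=0$ for $0\le i\le q-2$. By dimension, it contains nothing else. Hence $\gamma-\beta$ is the vector of values of such a polynomial, and it differs from $\gamma$ in at most $h/2=(q-h-1)/2$ places. Decoding $\gamma$ gives $\gamma-\beta$. Q.E.D.

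The second lemma passes from $\mathbb F_q$ to the rationals one digit at a time. The idea is that of Dixon (1982). Ryutin (2019) gave a related recovery procedure for Vandermonde-type integer matrices.

LEMMA 4 *Let $\mathbf B$ be an integer matrix with entries at most $2$ in absolute value. Suppose that a polynomial-time algorithm recovers every vector $u$ over $\mathbb F_q$ with $\|u\|_0\le w$ from $\mathbf Bu$. Let $b$ be a rational vector. Then $\mathbf Bu=b$ has at most one real solution with $\|u\|_0\le w$. If there is one, it can be found in time polynomial in $q$, the size of $\mathbf B$ and the bit length of $b$.*

Proof: Any set of at most $2w$ columns of $\mathbf B$ is independent modulo $q$. Otherwise two different vectors, each with at most $w$ nonzero entries, would have the same image. Such columns are then independent over the reals as well, which gives uniqueness.

After rescaling, we may assume that $b$ is a nonzero integer vector. Let $S$ be the support of the solution $u$. Some $|S|\times|S|$ minor $D$ of $\mathbf B_S$ is prime to $q$. By Cramer's rule, $u_y=D_y/D$ for $y\in S$, where the $D_y$ are integers with

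$$0<|D_y|\le L:=2^w\,w!\,\|b\|_\infty .$$

In particular, $u$ can be reduced modulo $q$.

Put $u^{(0)}=u$ and $b^{(0)}=b$. Let $c^{(i)}$ be the reduction of $u^{(i)}$ modulo $q$, with entries in $\{0,\ldots,q-1\}$, and define

$$u^{(i+1)}=\frac{u^{(i)}-c^{(i)}}q,\qquad b^{(i+1)}=\frac{b^{(i)}-\mathbf Bc^{(i)}}q .$$

By induction, $u^{(i)}$ is supported in $S$ and has denominators prime to $q$. Also, $b^{(i)}=\mathbf Bu^{(i)}$ is an integer vector with $\|b^{(i)}\|_\infty\le\max(\|b\|_\infty,2w)$. The given algorithm therefore computes $c^{(i)}$ from $b^{(i)}$ without knowledge of $u$.

Let $J$ be the least integer with $q^J>L$. If $y\in S$ and $c^{(i)}_y=0$ for all $i<J$, then $q^J$ divides $D_y$, which is impossible. So $S$ is the union of the supports of $c^{(0)},\ldots,c^{(J-1)}$. Solving $\mathbf B_Su_S=b$ completes the computation. The number $J$ is polynomial in the input length. Q.E.D.

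THEOREM 6 *Suppose that the responses are rational. In each of the following cases, $\mu$ and $\beta$ are uniquely determined, and can be computed in time polynomial in $n$ and the bit length of $Y$.*

*(i) The design is that of Theorem 1 or Corollary 1, $Y=\mu\mathbf 1+\mathbf X\beta$, and $\|\beta\|_0\le(n-1)/2$.*

*(ii) The design is that of Theorem 4(ii), with its runs indexed by a set $A\subset\mathbb F_q$. The responses are $Y=\mu\mathbf 1+\mathbf X\beta+e$, where $e$ is an unknown vector of outliers of arbitrary size, and*

$$2(\|\beta\|_0+\|e\|_0)\le n-N/2 .$$

Proof: Let $\mathbf D$ be the $(n-1)\times n$ matrix that subtracts the first response from each of the others. It removes $\mu$. In each case we verify the hypothesis of Lemma 4.

(i) Take $\mathbf B=\mathbf D\mathbf X$ and $w=\lfloor h/2\rfloor$, where $h=n-1$. Modulo $q$, the vector $\mathbf B\beta$ gives the values of $F_\beta$ at $h+1$ points, up to an additive constant. Interpolation gives $F_\beta$ up to a constant, and Lemma 3 gives $\beta$.

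(ii) Take $\mathbf B=\mathbf D[\mathbf X,\mathbf I]$, $u=(\beta,e)$ and $w=\lfloor(n-h-1)/2\rfloor$. Modulo $q$, the vector $\mathbf Bu$ gives the values

$$F_\beta(x)+\beta_x+e_x,\qquad x\in A,$$

up to an additive constant. At most $w$ of the terms $\beta_x+e_x$ are nonzero. Reed–Solomon decoding recovers these terms, and it recovers $F_\beta$ up to a constant. Since $n\le q$, we have $w\le h/2$. Lemma 3 now gives $\beta$, and subtraction gives $e$.

In both cases, apply Lemma 4 to $b=\mathbf DY$ and then obtain $\mu$ from any one response. Q.E.D.

The number of effects in part (i) is the largest possible for any design with $k\ge n$, whatever its levels. Indeed, the intercept and any $n$ factor columns satisfy a linear relation. Splitting this relation gives two different effect vectors, each with at most $\lceil n/2\rceil$ nonzero entries, whose responses differ only by a constant.

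Part (ii) also gives a probability of correct identification under normal errors. We assume that the effects are integer multiples of a known unit, as they are in the simulations of Chen and Lin. Their signs and sizes are otherwise arbitrary. Let $\Phi$ denote the standard normal distribution function.

THEOREM 7 *Take the design of Theorem 6(ii), and nonnegative integers $p$ and $t$ with $2(p+t)\le n-N/2$. Suppose that $\mu$ is any real number, that $\|\beta\|_0\le p$, that every effect is an integer multiple of a known $d>0$, and that $\epsilon$ is distributed as $N(0,\sigma^2\mathbf I)$. Put $\pi=2\Phi(-d/(2\sigma))$. There is an estimator $\tilde\beta$, computable in time polynomial in $n$ and the length of the recorded data, such that for every such $\mu$ and $\beta$,*

$$\mathrm{Prob}[\tilde\beta=\beta]\ \ge\ \sum_{i=0}^t\binom ni\pi^i(1-\pi)^{n-i}.$$

*If $t>n\pi$, this is at least $1-\exp\{-2(t-n\pi)^2/n\}$.*

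Proof: Rescale so that $d=1$. For each run $a$, round every difference $Y_x-Y_a$ to the nearest even integer. Apply the procedure of Theorem 6(ii) to the rounded vector, abandoning it if it fails or exceeds its time bound. Accept an output $\gamma$ if it is an integer vector, $\|\gamma\|_0\le p$, and some $n-t$ entries of $Y-\mathbf X\gamma$ have range less than $1$. Let $\tilde\beta$ be the first accepted output, or zero if there is none.

Call run $x$ good if $|\epsilon_x|<1/2$, and suppose that all but at most $t$ runs are good. Since $\mathbf X$ has entries $\pm1$, every difference $(\mathbf X\beta)_x-(\mathbf X\beta)_a$ is an even integer. When $x$ and $a$ are both good, rounding recovers this difference exactly. For a good run $a$, the rounded vector is thus a constant plus $\mathbf X\beta$ plus at most $t$ outliers. The procedure returns $\beta$, and $\beta$ is accepted.

Now let $\gamma$ be any accepted output. There are at least $n-2t$ runs on which both $Y-\mathbf X\beta$ and $Y-\mathbf X\gamma$ have range less than $1$. On these runs the entries of $\mathbf X(\beta-\gamma)$ have range less than $2$. They also differ by even integers, so they are constant. By Theorem 4(ii), applied to these runs, every set of $n-2t-N/2\ge2p$ factors is estimable. Hence $\gamma=\beta$.

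The number of runs that are not good is binomial with parameters $n$ and $\pi$. This gives the first bound, and Hoeffding's inequality gives the second. Q.E.D.

For example, take $n=3N/4$, $p=\lfloor n/12\rfloor$ and $t=\lfloor n/6\rfloor-p$. If $d\ge4\sigma$, then $\pi<0.046$, while $t\ge n/12-1$. The error probability is then exponentially small in $n$, uniformly over all active sets of size at most $p$ and all effects on the grid.

## 4 Remarks

The assumption that $q$ is prime cannot be weakened to a prime power in Theorem 1. Let $q=l^2$ with $l$ an odd prime, and let $\chi$ be the quadratic character of $\mathbb F_q$. For $x\notin\mathbb F_l$, the norm of $x-y$ is an irreducible monic quadratic in $y\in\mathbb F_l$, so $\sum_{y\in\mathbb F_l}\chi(x-y)=-1$. If the runs avoid $\mathbb F_l$, these $\sqrt q$ factors are not estimable. The rows are still orthogonal, so row orthogonality alone does not explain our results.

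The restriction costs little for large run sizes. For any large $n$, the prime number theorem provides a prime $q\le2n-1$ with $q=(2-o(1))n$. Any $n$ rows of $\mathbf C$ indexed by $\mathbb F_q$ then give $(2-o(1))n$ factors, of which any $(q-1)/2=(1-o(1))n$ are estimable.

Two questions remain open. The first concerns Lin's Paley half fraction with no centre levels and no added runs. It lies exactly on the boundary of Theorem 4, and we have not proved that its resolution rank is proportional to $n$.

The second concerns precision. We prove that determinants are nonzero, which gives no useful bound on the variances of the least squares estimates in the worst projection. This is why Theorem 7 assumes a grid. Uniform bounds on these variances would be statements of restricted isometry type, and such statements are much harder to obtain for explicit matrices (Bourgain, Dilworth, Ford, Konyagin and Kutzarova, 2011; Kümmerle and Mixon, 2026).

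## References

Alexeev, B., Cahill, J. and Mixon, D. G. (2012), "Full Spark Frames," *Journal of Fourier Analysis and Applications*, **18** 1167-1194.

Bandeira, A. S., Fickus, M., Mixon, D. G. and Wong, P. (2013), "The Road to Deterministic Matrices with the Restricted Isometry Property," *Journal of Fourier Analysis and Applications*, **19** 1123-1149.

Booth, K. H. V. and Cox, D. R. (1962), "Some Systematic Supersaturated Designs," *Technometrics*, **4** 489-495.

Bourgain, J., Dilworth, S. J., Ford, K., Konyagin, S. and Kutzarova, D. (2011), "Explicit Constructions of RIP Matrices and Related Problems," *Duke Mathematical Journal*, **159** 145-185.

Brouwer, A. E. and van Eijl, C. A. (1992), "On the p-Rank of the Adjacency Matrices of Strongly Regular Graphs," *Journal of Algebraic Combinatorics*, **1** 329-346.

Chen, J. and Lin, D. K. J. (1995), "On the Identifiability of a Supersaturated Design," *IIQP Research Report*, **RR-95-01**, University of Waterloo.

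Deng, L. Y., Lin, D. K. J. and Wang, J. (1999), "A Resolution Rank Criterion for Supersaturated Designs," *Statistica Sinica*, **9** 605-610.

Dixon, J. D. (1982), "Exact Solution of Linear Equations Using p-adic Expansions," *Numerische Mathematik*, **40** 137-141.

Donoho, D. L. and Elad, M. (2003), "Optimally Sparse Representation in General (Nonorthogonal) Dictionaries via $\ell^1$ Minimization," *Proceedings of the National Academy of Sciences*, **100** 2197-2202.

Elad, M. and Bruckstein, A. M. (2002), "A Generalized Uncertainty Principle and Sparse Representation in Pairs of Bases," *IEEE Transactions on Information Theory*, **48** 2558-2567.

Ferber, A., Sah, A., Sawhney, M. and Zhu, Y. (2022), "Sparse Recovery Properties of Discrete Random Matrices," arXiv:2203.06115.

Fukshansky, L., Needell, D. and Sudakov, B. (2019), "An Algebraic Perspective on Integer Sparse Recovery," *Applied Mathematics and Computation*, **340** 31-42.

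Jones, B. and Majumdar, D. (2014), "Optimal Supersaturated Designs," *Journal of the American Statistical Association*, **109** 1592-1600.

Konyagin, S. and Sudakov, B. (2020), "An Extremal Problem for Integer Sparse Recovery," *Linear Algebra and its Applications*, **586** 1-6.

Kümmerle, C. and Mixon, D. G. (2026), "Explicit Restricted Isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475.

Lin, D. K. J. (1993), "A New Class of Supersaturated Designs," *Technometrics*, **35** 28-31.

Paley, R. E. A. C. (1933), "On Orthogonal Matrices," *Journal of Mathematics and Physics*, **12** 311-320.

Reed, I. S. and Solomon, G. (1960), "Polynomial Codes over Certain Finite Fields," *Journal of the Society for Industrial and Applied Mathematics*, **8** 300-304.

Roth, R. M. (2006), *Introduction to Coding Theory*, Cambridge University Press.

Ryutin, K. S. (2019), "Recovery of Sparse Integer Vectors from Linear Measurements," *Russian Mathematical Surveys*, **74**.

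Tao, T. (2005), "An Uncertainty Principle for Cyclic Groups of Prime Order," *Mathematical Research Letters*, **12** 121-127.

Welch, L. R. (1974), "Lower Bounds on the Maximum Cross Correlation of Signals," *IEEE Transactions on Information Theory*, **20** 397-399.

Table 1: Number of factors guaranteed to be estimable in Paley half fractions

| Prime $q$ | Runs $n$ | Factors $k$ | Most that the correlation bound can certify for Lin's design | With $n-1$ centre entries (Corollary 1) |
|---|---|---|---|---|
| 11 | 6 | 10 | 4 | 5 |
| 19 | 10 | 18 | 5 | 9 |
| 23 | 12 | 22 | 5 | 11 |
| 47 | 24 | 46 | 7 | 23 |
| 59 | 30 | 58 | 8 | 29 |
| 199 | 100 | 198 | 15 | 99 |
| 499 | 250 | 498 | 23 | 249 |
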